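\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exclusive Referrals in Diffusion on Networks\\ with an Unknown Degree Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field adoption game of Leduc, Jackson and Johari, the best way to launch a product depends on the degree distribution. We ask what a monopolist can guarantee if she does not know that distribution. The answer turns on who is paid when a late buyer has several friends who bought early. Let $\tau\in[0,1)$ be the value of an uninformed early purchase relative to an informed late one. Our benchmark is a monopolist who knows the distribution and dictates adoption times by degree. If every early friend receives a fixed reward, no choice of prices and reward guarantees more than a fraction $\tau$ of the benchmark profit. We give a policy that pays only when the buyer has exactly one early friend. On every degree distribution with finite mean it has a unique equilibrium and, as the margin left to consumers vanishes, it earns at least a fraction $1/(1+\tau-\tau^2)\geq 4/5$. No deterministic policy with two prices and a reward that depends on the buyer's number of early friends guarantees more. When $\tau\leq1/2$, nonlinear rewards and degree-based prices do not raise the guarantee either.

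\medskip
\noindent{\bf Keywords}: Network Games, Social Learning, Referral Incentives, Attribution, Robust Pricing.

\noindent{\bf JEL Codes}: D85, D42, C72, L12
\end{abstract}

\section{Introduction}

In this paper, we ask how much a monopolist needs to know about a social network in order to launch a product on it. The setting is that of Leduc, Jackson and Johari \cite{LJJ}, henceforth LJJ. A consumer either buys a product of uncertain quality at once, or waits in the hope that a friend will try it first. The monopolist can encourage early purchases with a discount, which attracts consumers with few friends, or with a referral reward, which attracts those with many. LJJ show that discounts are optimal on regular networks and that referrals are optimal in a limit with a few very large hubs. Choosing between the two, and setting their levels, requires the degree distribution. A firm with a new product may have little idea of this distribution, since the relevant links are those along which people will discuss that particular product.

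The cost of this ignorance depends on the \emph{attribution rule}, which says who is paid when a late buyer has several friends who bought early. LJJ pay all of them, and remark that paying one at random would leave their conclusions qualitatively intact. When the degree distribution is known, attribution is indeed immaterial. We show that it is decisive when the distribution is unknown.

We judge a policy by its worst performance over all degree distributions with finite mean and all mean-field equilibria. Performance is measured against a monopolist who knows the distribution, assigns adoption times by degree and extracts every buyer's full value. One parameter matters: the ratio $\tau$ of the value of an uninformed early purchase to that of an informed late purchase. We assume $0\le\tau<1$.

The policies of LJJ can guarantee only the fraction $\tau$, which is also obtained by selling to everybody at launch. A different policy does much better. It leaves early buyers no surplus from the product itself, leaves late buyers a small margin, and pays $1/(1-\tau)$ times that margin for each \emph{exclusive} referral, meaning a late buyer with no other early friend. Its equilibrium is always unique, and as the margin vanishes its guarantee tends to
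\[
\frac{1}{1+\tau-\tau^2}\ \geq\ \frac45 .
\]
This is the exact optimum over all deterministic attribution policies. For $\tau\le1/2$, which includes the value at which it equals $4/5$, it remains optimal when rewards can be nonlinear and prices can depend on the buyer's degree. Even a monopolist who observes the degree distribution cannot guarantee more than $(1+\tau^2)/(1+\tau)$ with these instruments, if her policy varies continuously with what she observes. For the parameters of LJJ's numerical examples, their policies guarantee $30\%$, exclusive referrals guarantee $82.6\%$, and the last bound is about $83.8\%$.

Our work adds to the literature on the design of referral programs. Lobel, Sadler and Varshney \cite{LSV} study how pay should vary with the number of successful referrals. Carroni, Pin and Righi \cite{CPR} divide a bonus equally among a buyer's referrers, with an exogenous set of informed consumers. Neoh et al.\ \cite{Neoh} approximate an oracle with menus of referral contracts. In these papers the designer knows the distribution of degrees or types. The closest question to ours is asked by Feldman, Kempe, Lucier and Paes Leme \cite{FKLP}, who sell a locally public good in a single period. For uniformly distributed values, they find one price whose worst equilibrium revenue is, on every graph, within a constant factor of that of the best uniform price. Their model has neither delay nor referrals. Akbarpour, Malladi and Saberi \cite{AMS} measure the value of network information for seeding, in a model without strategic timing.

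Two of our tools come from work on the price of anarchy. Rewards that depend on how many agents cover the same object are studied by Gairing \cite{Gairing}, and rewards equal to marginal contributions by Vetta \cite{Vetta} and by Marden and Wierman \cite{MW}. Bounding an optimum by a weighted sum of equilibrium conditions is the method formalized by Roughgarden \cite{Rough}. The guarantees for monotone coverage objectives do not apply here, since an additional early adopter can lower profit. In fact, for $\tau>0$ the marginal-contribution rule guarantees no more than $\tau$ in this game (Remark \ref{rem:pigou}).

Section \ref{sec:model} sets out the game and defines guarantees. Section \ref{sec:excl} analyzes exclusive referrals. Section \ref{sec:limits} gives the upper bounds, and Section \ref{sec:ext} treats welfare and random attribution. Section \ref{sec:concl} discusses the scope of the results. The proofs are collected in the appendix.

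\section{The Mean-Field Adoption Game with Attribution}\label{sec:model}

\subsection{Agents and Payoffs}

Apart from the attribution rule, the game is that of LJJ. There are two periods. The product has quality $\theta\in\{H,L\}$, and agents assign probability $p\in(0,1)$ to $H$. Use in period $t\in\{0,1\}$ is worth $A_t^H>0$ or $A_t^L<0$. An early adopter pays once, learns the quality, and stops using a bad product. Her friends learn the quality as well. An uninformed early purchase and a late purchase of a product known to be good are therefore worth, respectively,
\[
\bar A=p(A_0^H+A_1^H)+(1-p)A_0^L\qquad\text{and}\qquad A=A_1^H .
\]

\begin{assumption}\label{as}
$pA_1^H+(1-p)A_1^L<0$ and $0\le\bar A<pA$.
\end{assumption}

We maintain this assumption throughout. The strict inequalities are LJJ's Assumptions 1 and 2, and the first implies that an agent who waits and learns nothing does not buy. The condition $\bar A\geq0$ says that the product can be sold at launch without a subsidy. We set
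\[
\tau=\bar A/A\in[0,1).
\]

Degrees have a distribution $f$ on $\{1,2,\dots\}$ with finite mean $m$. Each agent knows her own degree. Her friends' degrees are independent draws from $\tilde f(d)=df(d)/m$, and her friends act independently. A strategy $\mu$ gives the probability $\mu(d)$ that an agent of degree $d$ adopts early. It determines
\begin{gather*}
\alpha=\sum_d\tilde f(d)\mu(d),\qquad \beta=\sum_d f(d)\mu(d),\\
\gamma=\sum_d f(d)(1-\mu(d))\bigl(1-(1-\alpha)^d\bigr).
\end{gather*}
These are the probability that a friend adopts early, the fraction of early adopters, and the fraction of late adopters when the quality is high.

\subsection{Policies and Equilibrium}

\begin{definition}[Attribution policy]
An attribution policy consists of an early price $P_0\in\mathbb R$, a late price $P_1\in[0,A]$ and a bounded function $\eta:\{1,2,\dots\}\to\mathbb R_+$. When an agent with $k$ early friends adopts late, each of those friends receives $\eta(k)$.
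\end{definition}

Agents who learn that the quality is high buy at any such $P_1$. We call attribution \emph{uniform} if $\eta$ is constant, as in LJJ. It is \emph{random} if $\eta(k)=\eta(1)/k$, which amounts to paying one early friend chosen by lot. It is \emph{exclusive} if $\eta(k)=0$ for all $k\geq2$.

When the quality is high, an early adopter's expected reward per friend is
\[
\Lambda=\sum_d\tilde f(d)(1-\mu(d))\,\E\,\eta\bigl(1+\mathrm{Bin}(d-1,\alpha)\bigr).
\]
The payoffs from adopting early and from waiting are
\begin{equation}\label{eq:payoffs}
\begin{split}
\Pi^{\rm adopt}(d)&=\bar A-P_0+p\Lambda d,\\
\Pi^{\rm defer}(d)&=p(A-P_1)\bigl(1-(1-\alpha)^d\bigr).
\end{split}
\end{equation}
The strategy $\mu$ is a \emph{mean-field equilibrium} if each degree in the support of $f$ uses only actions with the highest payoff. We identify strategies that agree on that support.

Following LJJ, we hold beliefs at the prior, as in their pooling equilibria, and study the profit of the high-quality monopolist:
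\begin{equation}\label{eq:profit}
\pi=P_0\beta+P_1\gamma-m\alpha\Lambda .
\end{equation}
The function $\eta$ enters \eqref{eq:payoffs} and \eqref{eq:profit} only through $\Lambda$. For a known $f$, any equilibrium and its profit can thus be reproduced with a uniform reward. The attribution rule matters because it governs how $\Lambda$ responds when $f$ changes.

\subsection{Profit Guarantees}

Waiting yields a nonnegative payoff, so an early adopter of degree $d$ has $P_0-\Lambda d\le P_0-p\Lambda d\le\bar A$. A late adopter pays at most $A$. Every equilibrium therefore satisfies
\begin{equation}\label{eq:V}
\pi\le A\,V(\mu),\qquad\text{where } V(\mu)=\tau\beta+\gamma .
\end{equation}
Let $V^*(f)=\sup_\mu V(\mu)$, taken over all strategies, and let $\pi^*(f)=AV^*(f)$. This is the profit of a monopolist who knows $f$, dictates $\mu$ and charges each buyer her full value.

\begin{definition}[Guarantee]
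The guarantee of a policy is the infimum of $\pi/\pi^*(f)$ over all degree distributions $f$ with finite mean and all mean-field equilibria of the policy under $f$.
\end{definition}

The policy is deterministic. It may depend on $p$ and on the values of the product, but not on $f$.\footnote{All our bounds on guarantees also hold if $\pi^*(f)$ is replaced by the supremum of equilibrium profits over LJJ's policies tailored to $f$. That supremum is at most $\pi^*(f)$, and the upper bounds use only comparison strategies that LJJ's policies implement. See the note after Lemma \ref{lem:two}.}

\begin{proposition}[Uniform attribution]\label{pr:uniform}
The supremum of the guarantees of policies with uniform attribution is $\tau$.
\end{proposition}

Any positive uniform reward is too large on a sufficiently dense network, where it leads nearly everyone to adopt early. Without a reward, hubs do not experiment ahead of the low-degree agents who depend on them. In either case there is a network on which the monopolist earns almost nothing from social learning.

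\section{Exclusive Referrals}\label{sec:excl}

\subsection{Characterizing the Equilibrium}

\begin{theorem}[Existence and uniqueness]\label{th:unique}
Suppose that $P_0=\bar A$, that $P_1<A$, and that $\eta$ is nonincreasing with $\eta(1)>0$. Then every $f$ with finite mean has exactly one mean-field equilibrium. It satisfies $0<\alpha<1$, and there is a threshold such that higher degrees adopt early and lower degrees wait.
\end{theorem}

At the price $P_0=\bar A$, the only reason to adopt early is to collect rewards. These are proportional to degree, while the value of waiting is concave in degree. The lower of LJJ's two thresholds thus disappears.

\subsection{The Guarantee}

Let $\bar\eps=A(1-\tau)/(2-\tau)$. For $0<\eps<\bar\eps$, the \emph{exclusive referral policy with margin $\eps$} is
\begin{equation}\label{eq:policy}
P_0=\bar A,\qquad P_1=A-\eps,\qquad \eta(1)=\frac{\eps}{1-\tau},\qquad \eta(k)=0\ \ (k\geq2).
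\end{equation}
Both payoffs in \eqref{eq:payoffs} are proportional to $\eps$, so the equilibrium does not depend on the margin. The following is our main result.

\begin{theorem}[Guarantee of exclusive referrals]\label{th:main}
For every $f$ with finite mean, the unique mean-field equilibrium $\mu$ of \eqref{eq:policy} satisfies
\[
V(\mu)\geq\frac{V^*(f)}{1+\tau-\tau^2}
\qquad\text{and}\qquad
\pi\geq\Bigl(1-\frac{\eps}{\bar\eps}\Bigr)\frac{\pi^*(f)}{1+\tau-\tau^2}.
\]
\end{theorem}

An exclusive referral is a sale that would have been lost without the referrer. Where information is plentiful such sales are rare, and the reward fades. Where many agents depend on a single source, it is strong. The consumers' own expectations thus make the adjustment to $f$ that the monopolist cannot make. At $\tau=0$ the adjustment is exact, and the equilibrium maximizes $V$ on every degree distribution.

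To see where the constant comes from, consider hubs of very high degree together with $n$ agents of degree one, or \emph{leaves}, per hub. Almost all links lead to hubs. If all hubs adopt early and the leaves follow, the value per hub is $n+\tau$. Alternatively, a vanishing fraction of hubs can inform the other hubs, while the leaves, who would learn nothing, buy early. This yields $1+\tau n$. Policy \eqref{eq:policy} forgoes the early sales to leaves in the second plan. At $n=1-\tau$ it obtains $1$ where $1+\tau-\tau^2$ was available.

One might try to recover those sales by adding a discount. The most natural way of doing so destroys the guarantee.

\begin{remark}[Marginal contributions]\label{rem:pigou}
Take exclusive attribution with $P_0=\bar A-p\eps\tau$, $P_1=A-\eps$ and $\eta(1)=\eps$. Each agent's gain from adopting early is then $p\eps$ times her marginal contribution to $V$. If $\tau>0$, the guarantee of this policy is at most $\tau$.
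\end{remark}

\section{Limits on Profit Guarantees}\label{sec:limits}

\subsection{Policies That Do Not Depend on the Distribution}

We now compare \eqref{eq:policy} with all other attribution policies, and with a much larger class.

\begin{definition}[Local policy]
A local policy charges an early adopter of degree $d$ a price $P_0(d)$. It charges a late adopter of degree $d$ with $k$ early friends a price $P_1(d,k)\in[0,A]$. It pays an early adopter a nonnegative reward, which is an arbitrary function of her degree and of the pairs $(d,k)$ of those friends who adopt late, and is zero if there are none. Payments are bounded in absolute value by a constant times the agent's degree.
\end{definition}

This class contains capped and other nonlinear rewards, rebates to the referred buyer, and price discrimination by observed degree. Equilibria and guarantees are defined as before, and \eqref{eq:V} holds for the same reason.

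\begin{theorem}[Optimality]\label{th:opt}
\leavevmode
\begin{itemize}
\item[(i)] For every $\tau\in[0,1)$, no attribution policy has a guarantee above $1/(1+\tau-\tau^2)$.
\item[(ii)] For $\tau\le1/2$, no local policy has a guarantee above $1/(1+\tau-\tau^2)$.
\end{itemize}
\end{theorem}

In particular, $4/5$ is the largest fraction that local policies can approach at every value of $\tau$.

The idea is as follows. To improve on \eqref{eq:policy} in the example above, a policy must induce some leaves to adopt early. We can then replace an early hub of degree $D$ by $D$ early leaves without altering anyone's incentives. In the resulting equilibrium many leaves buy early, although they could have been informed and then sold the product at the higher price.

\subsection{Policies That Depend Continuously on the Distribution}

Suppose next that the monopolist observes $f$ and selects a local policy $\sigma_f$. We call this selection \emph{continuous} if each price and each reward is a continuous function of $f$ in total variation. Its guarantee is the infimum of $\pi/\pi^*(f)$ over all $f$ with finite mean and all equilibria of $\sigma_f$ under $f$.

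\begin{theorem}[Continuous use of network information]\label{th:cont}
No continuous selection of local policies has a guarantee above $(1+\tau^2)/(1+\tau)$.
\end{theorem}

As the number of leaves per hub grows, the better of the two plans above switches abruptly from almost no hubs adopting early to all of them doing so. A continuous selection has equilibria in between, and these are worse than the better plan. The bound in Theorem \ref{th:cont} exceeds the one in Theorem \ref{th:opt} by $\tau^3(1-\tau)/(1+2\tau-\tau^3)$, whose maximum is about $0.05$. Table \ref{tab} gives some values. LJJ's numerical examples have $\bar A=6$ and $A=20$, so $\tau=0.3$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\tau$ & $0$ & $0.3$ & $0.5$ & $0.75$\\ \hline
Uniform attribution (supremum) & $0$ & $0.300$ & $0.500$ & $0.750$\\
Exclusive referrals ($\eps\to0$) & $1$ & $0.826$ & $0.800$ & $0.842$\\
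Continuous selections (upper bound) & $1$ & $0.838$ & $0.833$ & $0.893$\\ \hline
\end{tabular}
\caption{Guaranteed Fractions of the Benchmark Profit}\label{tab}
\end{table}

\section{Welfare and Model Extensions}\label{sec:ext}

\subsection{Welfare}

Under the prior, total surplus is $W(\mu)=\bar A\beta+pA\gamma$. Up to the factor $pA$, this is $V$ with $\tau$ replaced by $\tau_W=\bar A/(pA)\in[0,1)$.

\begin{corollary}[Welfare guarantee]\label{cor}
Use policy \eqref{eq:policy} with $\tau_W$ in place of $\tau$ and any $\eps\in(0,A]$. For every $f$ with finite mean, its unique mean-field equilibrium achieves at least a fraction $1/(1+\tau_W-\tau_W^2)\geq4/5$ of $\sup_\mu W(\mu)$.
\end{corollary}

Since transfers cancel in $W$, a planner does not need a small margin. She can make the incentives strong and keep the same guarantee.

\subsection{Random Attribution}

Exclusive referrals require the firm to verify that a buyer had only one early friend. Random attribution is less demanding, since it arises if each buyer redeems the code of one early friend chosen at random.

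\begin{proposition}[Random attribution]\label{pr:random}
The supremum of the guarantees of policies with random attribution is at least $2/3$ for every $\tau\in[0,1)$. It equals $3/4$ when $\tau=0$.
\end{proposition}

At $\tau=0$, the best guarantees under uniform, random and exclusive attribution are therefore $0$, $3/4$ and $1$.

\section{Conclusion}\label{sec:concl}

In the mean-field adoption game, a monopolist who knows nothing about the degree distribution can secure nearly four fifths or more of the benchmark profit. She does so by charging early buyers their full value and paying only for exclusive referrals. No attribution policy has a better worst case than the limit of these policies.

The mean-field assumptions matter for this conclusion. On a commonly known star with at least two leaves, for example, policy \eqref{eq:policy} has a Nash equilibrium in which all leaves adopt early. Our upper bounds do not cover lotteries over policies or menus of contracts. We have also not determined whether local policies can improve on exclusive referrals when $\tau>1/2$, although Theorem \ref{th:cont} limits any improvement to about five percentage points.

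\section{Appendix: Proofs}

Throughout, we write
\[
c=1-\tau,\qquad w=1-\tau^2,\qquad \kappa=1+\tau-\tau^2,\qquad x=1-\alpha .
\]
We use the identities
\begin{equation}\label{eq:id}
\kappa=w+\tau=1+\tau c,\qquad \kappa\tau=1-wc,\qquad w-\kappa c=c\tau^2 .
\end{equation}
For $x\in[0,1]$ and real $d\geq1$, let
\[
h_x(d)=\frac{1-x^d}{d}=\int_x^1u^{d-1}\,du .
\]
This is strictly decreasing in $x$. It is strictly decreasing in $d$ if $x<1$, and zero if $x=1$. For a policy with $P_0=\bar A$ and $P_1=A-\eps$, where $\eps>0$, put $\ell=\Lambda/\eps$. By \eqref{eq:payoffs}, $\mu$ is an equilibrium exactly when, on the support of $f$,
\begin{equation}\label{eq:eq}
\mu(d)<1\ \Rightarrow\ \ell\le h_x(d),\qquad\quad \mu(d)>0\ \Rightarrow\ \ell\geq h_x(d).
\end{equation}

\subsection{Exclusive Referrals}

\begin{proof}[Proof of Theorem \ref{th:unique}]
If $x=1$, then $\Lambda=\eta(1)>0$ and everyone prefers to adopt. If $x=0$, then $\Lambda=0$ and everyone prefers to wait. So an equilibrium has $0<x<1$, and by \eqref{eq:eq} it has the stated threshold form.

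Let $\tilde F$ be the cumulative distribution function of $\tilde f$. For each $x\in(0,1)$ there is exactly one threshold strategy with $\alpha=1-x$, given by
\[
\tilde f(d)(1-\mu(d))=\min\{\tilde f(d),\,(x-\tilde F(d-1))_+\}.
\]
Let $\ell(x)$ be its value of $\ell$. This function is continuous by dominated convergence, and nondecreasing because $\eta$ is nonnegative and nonincreasing. Its limits at $0$ and $1$ are $0$ and $\eta(1)/\eps$.

The largest degree that waits with positive probability is $d^-(x)=\min\{d:\tilde F(d)\geq x\}$. The smallest that adopts with positive probability is $d^+(x)=\min\{d:\tilde F(d)>x\}$. The function $d^-$ is nondecreasing and left-continuous, with right limit $d^+$. Hence
\[
\psi(x)=\ell(x)-h_x(d^-(x))
\]
is strictly increasing and left-continuous, and \eqref{eq:eq} reads $\psi(x)\le0\le\psi(x+)$. Near $0$, $\psi$ is negative. Near $1$ it is positive, since $h_x(d)\le1-x$. So exactly one $x$ satisfies this condition.
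\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mu$ be the equilibrium and let $\mu'$ be any strategy. Write $x'=1-\alpha(\mu')$ and $\delta=x'-x$. We show that $V(\mu')\le\kappa V(\mu)$.

\emph{Step 1: The threshold.} Both actions are used in equilibrium, so \eqref{eq:eq} gives $0<\ell\le h_x(1)$. Thus $\ell=h_x(t)$ for some real $t\geq1$. Agents who wait have $d\le t$, and agents who adopt early have $d\geq t$. Put $\ell'=h_{x'}(t)$. Then
\begin{equation}\label{eq:lprime}
1-(x')^d\geq\ell' d\quad\text{for } d\le t,\qquad 1-(x')^d\le\ell' d\quad\text{for } d\geq t.
\end{equation}

\emph{Step 2: Adding two terms of mean zero.} Draw $d$ from $f$. Given $d$, let $y$ and $y'$ be independent indicators of waiting under $\mu$ and $\mu'$. Put
\[
v=\tau(1-y)+y(1-x^d),\qquad v'=\tau(1-y')+y'(1-(x')^d),
\]
so that $\E v=V(\mu)$ and $\E v'=V(\mu')$. We have
\begin{equation}\label{eq:means}
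\E[dy]=mx,\qquad \E[dy']=mx',\qquad \E[dy\,x^{d-1}]=mc\ell .
\end{equation}
The last equality is the definition of $\ell=\Lambda/\eps$ under \eqref{eq:policy}. Define
\[
R=\kappa v-v'+\tau\,dy\,(x^d-c\ell)+w\,d\,\bigl[c\ell(y'-y)-\delta yx^{d-1}\bigr].
\]
By \eqref{eq:means}, each of the last two terms has mean zero. So $\E R=\kappa V(\mu)-V(\mu')$, and it suffices to show $\E R\geq0$.

\emph{Step 3: Bounding $R$ for each pair of actions.} Let $g=1-x^d-\delta dx^{d-1}$. Convexity of $u\mapsto u^d$ gives $g\geq1-(x')^d$. Since $\kappa=w+\tau$,
\begin{equation}\label{eq:g}
\kappa(1-x^d)+\tau dx^d-w\delta dx^{d-1}=wg+\tau\bigl(1+(d-1)x^d\bigr)\geq wg+\tau .
\end{equation}
\begin{itemize}
\item If $(y,y')=(0,0)$, then $R=(\kappa-1)\tau\geq0$.
\item If $(y,y')=(1,1)$, then $\ell d\le1$ by \eqref{eq:eq}, and \eqref{eq:g} gives
\[
R\geq wg+\tau-\tau c-(1-(x')^d)\geq\tau^2(x')^d\geq0 .
\]
\item If $(y,y')=(0,1)$, then $d\geq t$, and \eqref{eq:id} and \eqref{eq:lprime} give
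\begin{align*}
R&=(1-wc)-(1-(x')^d)+wc\ell d\\
&\geq wc\bigl[\ell d-(1-(x')^d)\bigr]\ \geq\ wc(\ell-\ell')d .
\end{align*}
\item If $(y,y')=(1,0)$, then $d\le t$, and \eqref{eq:g} gives $R\geq wg-\kappa c\ell d$.
\end{itemize}
Let $I=y(1-y')$ and $q=\E[dI]/m\geq0$. By \eqref{eq:means}, $\E[d(1-y)y']/m=q+\delta$. Therefore
\begin{equation}\label{eq:ER}
\frac{\E R}{m}\geq wc(\ell-\ell')(q+\delta)+\frac{w\,\E[Ig]}{m}-\kappa c\ell q .
\end{equation}

\emph{Step 4: The case $\delta\le0$.} Here $\ell'\geq\ell$. When $I=1$ we have $g\geq\ell'd$ by \eqref{eq:lprime}. Since $\kappa c\le w$, inequality \eqref{eq:ER} yields
\[
\frac{\E R}{m}\geq w(\ell'-\ell)\bigl[q-c(q+\delta)\bigr]\geq0 .
\]

\emph{Step 5: The case $\delta>0$.} Here $r=\ell'/\ell\in[0,1)$. When $I=1$ we have both $g\geq r\ell d$ and $1-x^d\geq\ell d$. Hence
\begin{align*}
g&=rg+(1-r)(1-x^d)-(1-r)\delta dx^{d-1}\\
&\geq(1-r+r^2)\ell d-(1-r)\delta dx^{d-1}.
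\end{align*}
Since $I\le y$, \eqref{eq:means} gives $\E[I\,dx^{d-1}]\le mc\ell$, and so
\[
\E[Ig]/m\geq(1-r+r^2)\ell q-(1-r)\delta c\ell .
\]
On substituting in \eqref{eq:ER}, the terms in $\delta$ cancel. By \eqref{eq:id},
\begin{align*}
\frac{\E R}{m}&\geq q\ell\bigl[wc(1-r)+w(1-r+r^2)-\kappa c\bigr]\\
&=q\ell\bigl[c\tau^2+w(1-r)(c-r)\bigr].
\end{align*}
This is nonnegative because $(1-r)(c-r)\geq-\tau^2/4$ and $w\le2c$.

\emph{Step 6: Profit.} By \eqref{eq:means}, total rewards are $m\alpha\Lambda=(\eps/c)\,\E[y\,d\alpha x^{d-1}]$. Since $d\alpha x^{d-1}\le1-x^d$, this is at most $\eps\gamma/c$. Using $\gamma\le V(\mu)$,
\[
\pi\geq AV(\mu)-\eps(1+1/c)\gamma\geq(1-\eps/\bar\eps)\,AV(\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{th:unique} gives a unique equilibrium. Steps 1--5 above hold for any parameter in $[0,1)$ and any $\eps>0$. Apply them with $\tau_W$.
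\end{proof}

\subsection{Upper Bounds}

For $D\geq2$ and real $n\geq0$, let $f_{n,D}$ put mass $n/(1+n)$ on degree $1$ (leaves) and $1/(1+n)$ on degree $D$ (hubs). A strategy is a pair $(\mu_1,\mu_D)$, and $\alpha=(n\mu_1+D\mu_D)/(n+D)$.

Let $z(d)=\tilde f(d)(1-\mu(d))$. Each friend of an early adopter independently adopts early with probability $\alpha=1-z(1)-z(D)$, or waits and has degree $d$ with probability $z(d)$. In the latter case that friend has $1+\mathrm{Bin}(d-1,\alpha)$ early friends. Under a local policy, the gains $\Delta=(\Delta_1,\Delta_D)$ from adopting early thus \emph{depend on $(n,\mu)$ only through $z$}, and they do so continuously. Equilibria are the fixed points of
\begin{equation}\label{eq:map}
\mu\mapsto\text{the projection of }\mu+\Delta\text{ onto }[0,1]^2,
\end{equation}
so they exist by Brouwer's theorem.

\begin{lemma}\label{lem:two}
As $D\to\infty$, uniformly in $n\in[0,\sqrt D]$ and in $\mu$,
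\begin{align}
V(\mu)&\le\frac{n[\tau\mu_1+(1-\mu_1)\alpha]+1-c\alpha}{1+n}+o(1),\label{eq:up}\\
V^*(f_{n,D})&\geq\frac{\max\{n+\tau,\ 1+\tau n\}}{1+n}-o(1).\label{eq:low}
\end{align}
Consequently, if $G>1/\kappa$ is fixed and $V(\mu)\geq G\,V^*$ on $f_{c,D}$, then
\begin{equation}\label{eq:test}
c\mu_1(\tau-\alpha)\geq G\kappa-1-o(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\alpha-\mu_D|\le n/D\le D^{-1/2}$. A leaf contributes $\tau\mu_1+(1-\mu_1)\alpha$ to $V$, and a hub at most $1-c\mu_D$. This gives \eqref{eq:up}. For \eqref{eq:low}, use the strategies $(0,1)$ and $(1,D^{-1/2})$. Under the second, $(1-\alpha)^D\le e^{-\sqrt D}$. At $n=c$ the numerator in \eqref{eq:up} is $1+c\mu_1(\tau-\alpha)$ and the numerator in \eqref{eq:low} is $\kappa$, which gives \eqref{eq:test}.
\end{proof}

Both comparison strategies are equilibria of LJJ's policies with $P_1=A-\eps$, and their profits tend to $AV$ as $\eps\to0$. For $(0,1)$, which is needed only when $n>0$, take $P_0=\bar A$ and the uniform reward $\eps\alpha/x$. For $(1,D^{-1/2})$, take $P_0=\bar A-p\eps(1-x^D)$ and no reward.

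In the proofs below we use \eqref{eq:V} in the following form: under a policy with guarantee $G$, every equilibrium has $V\geq G\,V^*$.

\begin{proof}[Proof of Proposition \ref{pr:uniform}]
Suppose first that $\eta>0$, and take an equilibrium on $f_{0,D}$. If $\alpha<1$, some agents wait, so $\bar A-P_0+p\eta(1-\alpha)D\le pA$. Hence $\alpha\to1$ as $D\to\infty$. Then $V\to\tau$, while $V^*\to1$ by \eqref{eq:low}.

Suppose next that $\eta=0$. If $(P_0,P_1)=(\bar A,A)$, then $\mu=0$ is an equilibrium with zero profit. Otherwise take an equilibrium on $f_{\sqrt D,D}$, where $V^*\to1$. If $\mu_1<1$ and $\mu_D>0$, then $0<x<1$ and
\[
p(A-P_1)(1-x^D)\le\bar A-P_0\le p(A-P_1)(1-x),
\]
which forces $(P_0,P_1)=(\bar A,A)$. So either $\mu_1=1$, or $\mu_D=0$ and $\alpha\le D^{-1/2}$. In both cases \eqref{eq:up} gives $V\le\tau+o(1)$.

Conversely, with $P_0=\bar A-\eps$, $P_1=A$ and $\eta=0$, everyone adopts early. Since $\pi^*\le A$, the guarantee is at least $\tau-\eps/A$ for $0<\eps<\bar A$. If $\bar A=0$, a positive $P_0$ with no reward guarantees zero.
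\end{proof}

\begin{proof}[Proof of Remark \ref{rem:pigou}]
Let $\lambda=\sum_d z(d)x^{d-1}$. The gain from adopting early is $p\eps[\tau-(1-x^d)+\lambda d]$, and the bracket equals $f(d)^{-1}\partial V/\partial\mu(d)$. On $f_{\sqrt D,D}$, the strategy $(1,0)$ has $\alpha=1/(1+\sqrt D)$ and $\lambda=x^D$. As $D\to\infty$, the bracket tends to $\tau>0$ for leaves and to $\tau-1<0$ for hubs. So this strategy is an equilibrium for large $D$, with $V\to\tau$ and $V^*\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
Suppose that a local policy has guarantee $G>1/\kappa$. For each $D$, choose an equilibrium on $f_{c,D}$. By \eqref{eq:test}, for large $D$ we have $\alpha<\tau$, and $\mu_1$ is bounded away from zero. Since $|\alpha-\mu_D|\le c/D$, $\mu_D$ is bounded away from one. Pass to a subsequence along which $\alpha D\to K\in[0,\infty]$. Since $\alpha\geq c\mu_1/(c+D)$, we have $K>0$.

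\emph{Step 1: Replacing early hubs by early leaves.} Normalize the population to a mass $1$ of hubs and a mass $c$ of leaves. For $0\le s\le\mu_D$, remove a mass $s$ of early hubs and add a mass $sD$ of early leaves. This defines a strategy on $f_{n',D}$, where $n'=(c+sD)/(1-s)$. The total number of link ends and the waiting population are unchanged. Hence so are $z$, $\alpha$ and $\Delta$. Since $\mu_1>0$, every action now used by a degree was already used by that degree. The new strategy is therefore an equilibrium.

\emph{Step 2: $K$ is finite.} Otherwise $\mu_DD\to\infty$. Apply Step 1 with $s=\min\{\mu_D,\frac12D^{-1/2}\}$. Then $n'\to\infty$ and $n'\le\sqrt D$ for large $D$, so $V^*\to1$. The waiting mass is at most $1+c$ while the total mass diverges, so $V\to\tau$. Thus $G\le\tau$. This is a contradiction, since $\kappa\tau<1$ by \eqref{eq:id}.

\emph{Step 3: Part (i).} Let the policy be an attribution policy. By Proposition \ref{pr:uniform}, $\eta(k)>0$ for some $k$. On $f_{c,D}$,
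\[
\Lambda\geq z(D)\,\eta(k)\,\Pr\{\mathrm{Bin}(D-1,\alpha)=k-1\}.
\]
Here $z(D)$ is bounded away from zero, and the probability tends to $e^{-K}K^{k-1}/(k-1)!>0$. So $\Lambda D\to\infty$, and hubs strictly prefer to adopt early. This contradicts $\mu_D<1$.

\emph{Step 4: Part (ii).} Apply Step 1 with $s=\mu_D$, which tends to zero. All early adopters are now leaves, and their mass is $\alpha(c+D)\to K$. A waiting leaf is informed with probability $\alpha\to0$, and a hub with probability tending to $1-e^{-K}$. Moreover, $n'$ is bounded and $n'\geq K-o(1)$. Hence
\[
(1+n')V\to\tau K+1-e^{-K},\qquad (1+n')V^*\geq K+\tau-o(1).
\]
To contradict $G>1/\kappa$, it suffices to show that
\[
K+\tau-\kappa(\tau K+1-e^{-K})=wcK-w+\kappa e^{-K}
\]
is nonnegative. Its minimum over all real $K$ is $w\bigl[c\ln\frac{\kappa}{wc}-\tau\bigr]$. Since $\kappa/w\geq1+\tau$,
\[
\ln\frac{\kappa}{wc}\geq\ln\frac{1+\tau}{1-\tau}\geq2\tau .
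\]
The minimum is thus nonnegative when $c\geq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
We use Browder's theorem \cite{Browder,SS}: if $X\subset\mathbb R^k$ is nonempty, compact and convex and $F:[a,b]\times X\to X$ is continuous, then $\{(n,\mu):F(n,\mu)=\mu\}$ has a connected subset whose projection on the first coordinate is $[a,b]$.

Let $\rho=(1+\tau^2)/(1+\tau)$, and note that $\rho\geq1/\kappa>\tau$. Suppose that a continuous selection has guarantee $G>\rho$, and take $D$ large. At $n=c$, every equilibrium has $\alpha<\tau$ by \eqref{eq:test}. At $n=\sqrt D$, Lemma \ref{lem:two} gives $V\le\max\{\tau,\alpha\}+o(1)$ and $V^*\geq1-o(1)$, so every equilibrium has $\alpha>\tau$.

For fixed $D$, only finitely many prices and rewards are relevant, so the map \eqref{eq:map} is jointly continuous in $(n,\mu)$. The function $\alpha$ is also continuous. By Browder's theorem, some $n\in[c,\sqrt D]$ has an equilibrium with $\alpha=\tau$. There the numerator in \eqref{eq:up} is
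\[
n\tau+1-c\tau=\frac{\tau^2(n+\tau)+(1+\tau n)}{1+\tau}\le\rho\max\{n+\tau,\ 1+\tau n\}.
\]
So $V\le\rho V^*+o(1)$. Since $V^*\geq\frac12-o(1)$ by \eqref{eq:low}, this contradicts $G>\rho$.
\end{proof}

\subsection{Random Attribution}

\begin{proof}[Proof of Proposition \ref{pr:random}]
\emph{Lower bounds.} For $\tau\geq2/3$, use the policies without rewards from the proof of Proposition \ref{pr:uniform}. We treat the two remaining claims together, by setting
\[
(\nu,T)=(3/2,\ 2-3\tau)\ \text{ for }\tau<2/3,\qquad\text{or}\qquad(\nu,T)=(4/3,\ 3)\ \text{ for }\tau=0 .
\]
In both cases $1-\nu\tau=(\nu-1)T$. Take $P_0=\bar A$, $P_1=A-\eps$ and $\eta(k)=\eps/(Tk)$, and let $\mu$ be the equilibrium given by Theorem \ref{th:unique}. The identity $\E[1/(1+\mathrm{Bin}(d-1,\alpha))]=(1-x^d)/(d\alpha)$ gives $\gamma=T\ell m\alpha$. Thus $\pi=AV(\mu)-\eps(1+1/T)\gamma$, and it suffices to show $V(\mu')\le\nu V(\mu)$ for every $\mu'$.

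By \eqref{eq:eq}, $\gamma\geq\ell mx$, so $\alpha\geq1/(1+T)$. Put $\phi=\tau/\alpha$. In the first case $\phi\le3\tau(1-\tau)\le\min\{3/4,\,2-T\}$, and in the second $\phi=0$. Let $s=\max\{1,\alpha(\mu')/\alpha\}$. By concavity, $1-(x')^d\le s(1-x^d)$. Define $y,y',v,v'$ as in the proof of Theorem \ref{th:main}. Using \eqref{eq:eq}, we obtain
\begin{align*}
(y,y')=(0,0):&\quad v'\le\nu\tau,\\
(y,y')=(1,1):&\quad v'\le sv,\\
(y,y')=(0,1):&\quad v'\le\min\{1,s\ell d\}\le\nu\tau+(\nu-1)Ts\ell d,\\
(y,y')=(1,0):&\quad v'=\phi\alpha\le\phi v\le sv-(s-\phi)\ell d .
\end{align*}
Let $a=\E[d(1-y)y']/(m\alpha)\in[0,1]$ and $b=\E[dy(1-y')]/(m\alpha)\geq0$. Taking expectations,
\[
V(\mu')\le\nu\tau\beta+\frac{Q}{T}\,\gamma,\qquad Q=sT+(\nu-1)Tsa-(s-\phi)b .
\]
It remains to show $Q\le\nu T$. This is immediate if $s=1$. If $s>1$, then $b=a+s-1$, so $Q$ is affine in $a$. Its values at $a=0$ and $a=1$ are
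\[
Q_0=T+(s-1)(T+\phi-s),\qquad Q_1=s(\nu T+\phi-s).
\]
For $(\nu,T)=(4/3,3)$, both equal $s(4-s)\le4$.

For $\nu=3/2$ we have $T+\phi-1\le\min\{1,T\}$, so $Q_0\le T+T/4\le\nu T$. Put $u=\nu T\le3$. If $u+\phi\le2$, then $Q_1$ is decreasing in $s\geq1$, and $Q_1\le u+\phi-1\le u$. Otherwise $u>5/4$ and $Q_1\le(u+\phi)^2/4$, so we need $u+\phi\le2\sqrt u$. For $u\le9/4$ this follows from $\phi\le3/4$. For $u>9/4$ it follows from $u+\phi\le2+u/3\le3$.

\emph{Upper bound at $\tau=0$.} Suppose that a policy with random attribution has a guarantee above $3/4$. By Proposition \ref{pr:uniform}, $\eta(1)>0$. Put $C=P_0+p(A-P_1)$. On $f_{n,D}$, put $\Gamma=(1+n)\gamma=(1+n)V$. When $\alpha>0$, a hub's gain from adopting early is
\[
\Delta_D=p\eta(1)\,\frac{D}{n+D}\,\frac{\Gamma}{\alpha}-C+p(A-P_1)x^D .
\]
For $n=0$ and large $D$, an equilibrium has $\Gamma>3/4$ by \eqref{eq:low}, and hence $0<\alpha<1/4$. Some hubs wait, so $C>3p\eta(1)$.

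For $n=2$ and large $D$, Lemma \ref{lem:two} gives $3/2<\Gamma\le1+\alpha+o(1)$. Hence $\alpha\geq1/2-o(1)$, $\Gamma/\alpha\le3+o(1)$ and $x^D\to0$. Some hubs adopt early, so $C\le3p\eta(1)$ in the limit. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMS} M. Akbarpour, S. Malladi and A. Saberi (2025). Just a few seeds more: Value of network information for diffusion. \emph{American Economic Review} 115, 3713--3748.
\bibitem{Browder} F. E. Browder (1960). On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasiliensis Mathematicae} 4, 183--191.
\bibitem{CPR} E. Carroni, P. Pin and S. Righi (2020). Bring a friend! Privately or publicly? \emph{Management Science} 66. arXiv:1807.01994.
\bibitem{FKLP} M. Feldman, D. Kempe, B. Lucier and R. Paes Leme (2013). Pricing public goods for private sale. \emph{ACM Conference on Electronic Commerce}. arXiv:1305.0085.
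\bibitem{Gairing} M. Gairing (2009). Covering games: Approximation through non-cooperation. \emph{Workshop on Internet and Network Economics}.
\bibitem{LJJ} M. V. Leduc, M. O. Jackson and R. Johari (2017). Pricing and referrals in diffusion on networks. \emph{Games and Economic Behavior} 104, 568--594. arXiv:1509.06544.
\bibitem{LSV} I. Lobel, E. Sadler and L. R. Varshney (2017). Customer referral incentives and social media. \emph{Management Science} 63.
\bibitem{MW} J. R. Marden and A. Wierman (2013). Distributed welfare games. \emph{Operations Research} 61.
\bibitem{Neoh} T. Y. Neoh, D. Choo, M. Dutz, Y. Pan, A. Blum, \'E. Tardos and M. Tambe (2026). Mechanism design for public health referrals. arXiv:2611.39118.
\bibitem{Rough} T. Roughgarden (2015). Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM} 62.
\bibitem{SS} E. Solan and O. N. Solan (2023). Browder's theorem through Brouwer's fixed point theorem. \emph{American Mathematical Monthly} 130.
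\bibitem{Vetta} A. Vetta (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. \emph{IEEE Symposium on Foundations of Computer Science}.
\end{thebibliography}

\end{document}
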